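\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][]{\par\smallskip\noindent{\bf Proof#1:} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\fotl}{\textsf{FOTL}}
\newcommand{\fotlx}{\textsf{FOTLX}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\TP}{\mathsf{P}}
\newcommand{\uP}{\mathcal{U}}
\newcommand{\iP}{\mathcal{I}}
\newcommand{\sP}{\mathcal{S}}
\newcommand{\eP}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Post}{\mathrm{Post}}

\title{Faster Satisfiability and Small Finite Models\\ for Monodic Monadic XOR Temporal Logic}
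\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study satisfiability in \fotlx, the monodic monadic temporal logic with exactly-one (XOR) constraints that Dixon, Fisher, Konev and Lisitsa proposed for verifying parameterised systems. They decide formulae in normal form in time $2^{O(K)}$, where $K$ is the number of predicate colours. For these formulae we show that time $2^K$ suffices over expanding domains, and that the base $2$ is optimal under the Strong Exponential Time Hypothesis. Over constant domains we obtain time $6^{K/2}$. Over finite domains, which correspond to systems with finitely many processes, we obtain time $4^K$ and prove, unconditionally, that the worst-case size of a smallest model is $2^K$. All bounds are up to factors polynomial in $K$ and the length of the formula, for fixed numbers of constants, variables and propositions.
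\end{abstract}

\section{Introduction}

First-order temporal logic (\fotl) can describe arbitrarily many identical processes in a few lines, but its valid formulae cannot be enumerated. The monodic monadic fragment is decidable~\cite{HWZ00}, though $\mathsf{EXPSPACE}$-complete~\cite{HKKWZ03}. Dixon, Fisher, Konev and Lisitsa~\cite{DFKL07,DFKL08} exploit the fact that many predicates in a specification come in \emph{XOR sets}, of which each process satisfies exactly one member. The main theorem on their logic \fotlx{}~\cite[Theorem~1]{DFKL07} is that satisfiability of formulae in normal form can be decided in time $2^{O(K)}$, where
\[
K=N_1\cdot N_2\cdots N_n\cdot 2^{N_a}.
\]
Here $N_1,\dots,N_n$ are the sizes of the XOR sets and $N_a$ is the number of remaining predicates.

Their procedure builds a \emph{behaviour graph} and runs a polynomial-time test on it. The graph can have about $4^K$ edges, so no implementation that lists them can be faster than that. We give a deterministic procedure that takes $2^K$ steps, up to polynomial factors, and show that a smaller base would refute the Strong Exponential Time Hypothesis (SETH).

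Verification raises a second question. Consider processes that are waiting ($s_w$), active ($s_a$) or done ($s_d$), and let the following hold at all times.
\[
\begin{array}{ll}
1. & \forall x.\ (s_w(x)\imp\nxt(s_w(x)\lor s_a(x)))\\
2. & \forall x.\ (s_a(x)\lor s_d(x)\imp\nxt s_d(x))\\
3. & \exists x.\ s_a(x)
\end{array}
\]
This specification is satisfiable, but no finite collection of processes realises it, since each process is active at most once. A parameterised system has finitely many processes in each instance, so its correctness is a matter of satisfiability over \emph{finite} domains. That problem is decidable~\cite{HWZ00}, but the theorem of~\cite{DFKL07} does not cover it. The best bound we can extract from the earlier method is $2^{O(K^2)}$, both for the time and for the size of a model. We make the exponent linear in $K$, and determine the worst-case size of a smallest model up to a polynomial factor.

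The table shows our time bounds. It omits factors that are polynomial in $K$ and the input length when the numbers of constants, variables and propositions are fixed. The kinds of step clause are defined in Section~\ref{sec:nf}, and a dagger marks a base that is optimal under SETH.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Step clauses & Expanding domains & Constant domains & Finite domains\\ \hline
as in \cite{DFKL07} & $2^K$ $\dagger$ & $6^{K/2}<2.45^K$ & $4^K$\\
definitional, plain on the left & $2^K$ $\dagger$ & $2^K$ $\dagger$ & $2^K$ $\dagger$\\
quantifiers on both sides & $4^K$ $\dagger$ & $4^K$ $\dagger$ & $4^K$ $\dagger$\\ \hline
\end{tabular}
\end{center}
We do not know whether the two unmarked entries are optimal.

\section{FOTLX}

\subsection{First-Order Temporal Logic}

\paragraph{Syntax.}
Formulae are built from unary predicates, propositions, variables and constants. They use the Boolean connectives (including $\equiv$), quantifiers, and the temporal operators $\nxt$ (next) and $\until$ (until), from which $\lozenge$ (sometime) and $\Box$ (always) are defined. There is no equality and there are no function symbols. Thus all our formulae are \emph{monadic}. A formula is \emph{monodic} if each subformula headed by a temporal operator has at most one free variable.

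\paragraph{Semantics.}
A model is a sequence of first-order structures, indexed by $\mathbb N$, with non-empty domains $D_0\subseteq D_1\subseteq\cdots$. A constant denotes the same element at every moment. At moment $i$ quantifiers range over $D_i$, and the temporal operators have their usual non-strict meaning. A sentence is satisfiable if it is true at moment $0$ of some model. This is the \emph{expanding domain} semantics, the default in~\cite{DFKL07}. A model has \emph{constant domain} if all $D_i$ are equal, and it is \emph{finite} if this common domain is finite.

\subsection{XOR Restrictions}

A \emph{signature} divides the unary predicates into disjoint XOR sets, of sizes $N_1,\dots,N_n\ge2$, and $N_a$ further predicates. In every model, each element must at each moment satisfy exactly one predicate of each XOR set. A \emph{colour} is a truth assignment to the unary predicates that obeys this rule. The set of colours is $\cK$, so $|\cK|=K$. We write $\gamma(x)$ for the conjunction of literals describing the colour $\gamma$.

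\subsection{Normal Form}\label{sec:nf}

We use a liberal version of the normal form of~\cite{DFK06,DFKL07}. A \emph{problem} $\TP=\langle\uP,\iP,\sP,\eP\rangle$ consists of the following finite sets:
\begin{itemize}
\item sets $\uP$ and $\iP$ of first-order sentences;
\item a set $\sP$ of \emph{step clauses} $\alpha(x)\imp\nxt\beta(x)$; and
\item a set $\eP$ of \emph{eventualities} $\lozenge\lambda(x)$.
\end{itemize}
Here $\alpha,\beta,\lambda$ are first-order formulae with at most $x$ free. The problem stands for the sentence
\[
\iP\land\Box\,\uP\land\Box\forall x\,\sP\land\Box\forall x\,\eP .
\]
If $\eP$ is empty we add $\lozenge\mathbf{true}$ to it.

A formula is \emph{plain} if it is a Boolean combination of propositions and atoms $P(x)$. A problem is \emph{plain} if both sides of all its step clauses are. Every problem in the normal form of~\cite{DFKL07} is plain. Conversely, a plain step part without propositions can be written with at most $K^2$ of the step clauses of~\cite{DFKL07}, one for each forbidden pair of successive colours.

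A problem is \emph{definitional} if its step part is a set of equivalences $\alpha(x)\equiv\nxt\beta(x)$, each standing for the two clauses $\alpha\imp\nxt\beta$ and $\lnot\alpha\imp\nxt\lnot\beta$. The standard renaming of temporal subformulae (cf.~\cite{HWZ00,DFK06}) gives problems of this kind.

\begin{proposition}\label{prop:nf}
Let $\phi$ be a monodic sentence with $N_t$ temporal subformulae that have a free variable. In polynomial time one can construct a definitional problem, with plain left-hand sides, that has models over the same sequences of domains as $\phi$. It uses $N_t$ new non-XOR predicates, and one new proposition for each closed temporal subformula.
\end{proposition}
\begin{proof}
For each temporal subformula $\xi$ take a new atom $R_\xi$ with the same free variable, if any. Let $(\cdot)^*$ fix atoms and commute with connectives and quantifiers.
\begin{itemize}
\item For $\xi=\nxt\psi$, put $\xi^*=R_\xi$ and add the equivalence $R_\xi\equiv\nxt\psi^*$.
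\item For $\xi=\psi\until\chi$, put $\xi^*=\chi^*\lor(\psi^*\land R_\xi)$, and add the equivalence $R_\xi\equiv\nxt\xi^*$ and the eventuality $\lozenge(\xi^*\imp\chi^*)$.
\end{itemize}
In each added formula, permute the variables so that the free one is $x$. Let $\iP=\{\phi^*\}$ and $\uP=\emptyset$.

A model of $\phi$ becomes a model of the problem when $R_\xi$ is interpreted as $\nxt\psi$ in the first case and as $\nxt\xi$ in the second. Conversely, in a model of the problem each subformula is always equivalent to its translation, by induction. For until, $\xi^*$ is equivalent to $\chi\lor(\psi\land\nxt\xi^*)$, and the eventuality prevents $\xi^*$ from holding forever without $\chi$.
\end{proof}

\subsection{Complexity}\label{sec:complexity}

Let $\TP$, with its signature, have length $\ell$ and use $p$ propositions, $c$ constants and $v$ distinct variables. Time is measured on a random access machine, and
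\[
O^*(f)\quad\text{abbreviates}\quad f\cdot 4^{p}K^{2c+v}(K\ell)^{O(1)} .
\]

\begin{theorem}\label{th:main}
Satisfiability of a problem with $K$ colours can be decided deterministically
\begin{enumerate}
\item[(a)] over expanding domains in time $O^*(2^K)$, if the left-hand sides of its step clauses are plain;
\item[(b)] over constant domains in time $O^*(6^{K/2})$, if it is plain;
\item[(c)] over constant domains in time $O^*(2^K)$, if it is definitional;
\item[(d)] over expanding or constant domains in time $O^*(4^K)$, without restriction.
\end{enumerate}
\end{theorem}

Parts (a) and (b) apply to all problems covered by~\cite[Theorem~1]{DFKL07}. That theorem does not display its dependence on $c$ and $v$, but some superpolynomial dependence is needed unless $\mathsf{P}=\mathsf{NP}$. Indeed, with a single predicate $P$, a CNF formula can be written with atoms $P(a_i)$ or with existentially quantified atoms $P(x_i)$. If propositions are counted in $N_a$, the factor $4^p$ in (a) can be dropped, since $K+2p\le 2^pK+1$.

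We need three lemmas. The first restates satisfiability as a property of a graph. The second shows that this property can be tested in a single pass over the strongly connected components. The third compresses the edge relation for constant domains.

\begin{definition}
A \emph{token graph} is a finite directed graph, possibly with loops, in which some nodes are initial. The nodes $u$ carry disjoint, non-empty, finite sets $F_u$ of \emph{tokens}. Each edge $(u,u')$ carries a set of \emph{arcs} from $F_u$ to $F_{u'}$, with at least one arc leaving each token of $F_u$. The edge is \emph{two-sided} if an arc also enters each token of $F_{u'}$, and the graph is two-sided if all its edges are. Finally, there are $m\ge1$ sets of tokens, called \emph{goals}.
\end{definition}

Paths may repeat nodes and may have length zero. A \emph{thread} is a path of arcs, and it runs \emph{over} the corresponding path of edges. A thread can always be prolonged along a path, and in a two-sided graph it can also be prolonged backwards. An infinite thread is \emph{fair} if it meets every goal infinitely often.

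Consider an infinite path from an initial node. It is \emph{good} if, at every position, every token of the current node starts a fair thread over the rest of the path. A \emph{cover} of it is a set of fair threads over the whole path which, at every position, visit all tokens of the current node.

A \emph{colour scheme} is a triple $\cC=(S,\theta,\rho)$, where $\emptyset\ne S\subseteq\cK$, $\theta$ is a valuation of the propositions, and $\rho$ maps the constants into $S$. We view it as a first-order structure with domain $S$, and call $(\theta,\rho)$ its \emph{control}. There are at most $2^pK^c$ controls. Given schemes $\cC$ and $\cC'=(S',\theta',\rho')$, we say that $\gamma'\in S'$ \emph{may follow} $\gamma\in S$ if $\cC\models\alpha(\gamma)$ implies $\cC'\models\beta(\gamma')$ for every step clause $\alpha\imp\nxt\beta$.

The \emph{behaviour graph} $B$ is the following token graph.
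\begin{itemize}
\item Its nodes are the schemes satisfying $\uP$. Those that also satisfy $\iP$ are initial.
\item The tokens of $\cC$ are copies of the colours in $S$ and of the constants. The token of a constant $a$ is said to have colour $\rho(a)$.
\item There is an edge $(\cC,\cC')$ if each colour in $S$ may be followed by some colour in $S'$, and $\rho'(a)$ may follow $\rho(a)$ for each constant $a$. Its arcs are `may follow' on colours and the identity on constants.
\item Each eventuality $\lozenge\lambda$ gives a goal. At $\cC$ it contains the tokens whose colour satisfies $\lambda$ in $\cC$.
\end{itemize}
Let $B^=$ be obtained from $B$ by keeping only the two-sided edges. The next lemma is the familiar description of models by quasimodels~\cite{HWZ00,DFK06}, in our notation.

\begin{lemma}\label{lem:models}
$\TP$ has a model with expanding domains if, and only if, $B$ has a good path. It has one with constant domain if, and only if, $B^=$ has a good path. It has a finite model if, and only if, some path of $B^=$ has a finite cover, and a cover by $h$ threads yields a model with $h$ elements.
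\end{lemma}
\begin{proof}
Sending each element of a structure to its colour maps the structure onto a scheme. This map preserves and reflects atoms and hence, as there is no equality, all first-order formulae. So the schemes of a model form an infinite path of $B$ from an initial node. The path lies in $B^=$ if the domain is constant. Each element, from the moment it appears, and each constant traces a fair thread. These threads visit all tokens at all positions. If the model is finite, they form a finite cover.

Conversely, take the threads of a cover or, given a good path, choose a fair thread from each token at each position. In $B^=$, prolong the chosen threads backwards to position $0$. Make each thread an element that exists from its starting position and has, at each moment, the colour of its token. Let a constant $a$ denote a thread starting at position $0$ on the token $a$; this thread stays on the copies of $a$. The scheme of the structure at moment $i$ is then the $i$-th node of the path. Hence $\iP$ and $\uP$ hold as required, the step clauses hold by the definition of arcs, and the eventualities hold by fairness.
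\end{proof}

\begin{lemma}\label{lem:scc}
A token graph has a good path if, and only if, it has a strongly connected component $C$ such that
\begin{enumerate}
\item[(i)] $C$ contains an edge and is reachable from an initial node; and
\item[(ii)] from every token of $C$, every goal can be reached by a thread within $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
From some position on, a good path stays in one component $C$, which satisfies (i). Let $u$ be the node at that position. Each token of $u$ reaches each goal within $C$. Any other token of $C$ reaches a token of $u$, by prolonging it along a path to $u$ in $C$. So (ii) holds for the whole component, including nodes that the good path never visits.

For the converse, we build a path and a set of threads in stages. Begin with a path from an initial node into $C$. A stage has three parts. First, add threads running to the end of the current path, so that one starts at each token of each position. Next, for each of the finitely many threads and each goal in turn, extend the path within $C$ so that this thread reaches this goal, prolonging the other threads arbitrarily. Last, append one more edge of $C$ and prolong all threads. In the limit every thread is fair, so the path is good.
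\end{proof}

A \emph{network} for a binary relation on subsets of $\cK$ is an acyclic graph with an input node and an output node for each subset, such that input $S$ reaches output $T$ exactly when $S$ is related to $T$. Reversing a network gives one for the converse relation, and placing networks in series gives one for the composition. For $E\subseteq\cK\times\cK$, let $\Post(S)$ and $\Pre(T)$ be the image of $S$ and the preimage of $T$ under $E$.

\begin{lemma}\label{lem:net}
For every $E$, a network for the relation ``$S\subseteq\Pre(T)$ and $T\subseteq\Post(S)$'' can be constructed in time $6^{K/2}K^{O(1)}$.
\end{lemma}
\begin{proof}
We first treat \emph{interval relations} $X\subseteq Y\subseteq g(X)$, where $g$ is a polynomial-time map on subsets of $\{1,\dots,K\}$ with $X\subseteq g(X)$. Represent input $X$ by the word of length $K$ that has $1$ on $X$, $*$ on $g(X)\setminus X$ and $0$ elsewhere. These words form level $0$. To pass from level $j-1$ to level $j$, replace a $*$ in position $j$ by $0$ or by $1$, and leave the word unchanged if there is no $*$ there. The words of level $K$ are the outputs.

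We generate only words reachable from an input. Those of level $j$ lie in $\{0,1\}^j\{0,1,*\}^{K-j}$, so there are at most $2^j3^{K-j}$ of them. Each is also determined by an input $X$ together with a superset of $X\cap\{1,\dots,j\}$ in $\{1,\dots,j\}$, so there are at most $3^j2^{K-j}$. The smaller bound is at most the geometric mean of the two, which is $6^{K/2}$. Out-degrees are at most $2$, so interval relations have networks of the required cost. So do partial functions, which need at most $2^K$ edges.

Now view $E$ as a bipartite graph between a left and a right copy of $\cK$, and take a maximum matching. By K\H{o}nig's theorem we can compute a vertex cover consisting of exactly one end of each matching edge. Let $V_1$ be the set of matching edges whose right end is chosen, and $V_2$ the set of the others. Pair the unmatched left vertices with the unmatched right vertices arbitrarily, and let $V_0$ be the set of these pairs. Name every vertex, on either side, by the pair it belongs to. Then $E$ becomes a relation on the $K$-element set $V_0\cup V_1\cup V_2$ with two properties: it is reflexive on $V_1\cup V_2$, and $(i,j)\in E$ implies $i\in V_2$ or $j\in V_1$.

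Write $S_i=S\cap V_i$ and $T_i=T\cap V_i$. The relation of the lemma is equivalent to the conjunction of
\begin{gather}
S_1\cup T_1\subseteq\Post(S)\cap\Pre(T_1),\label{e1}\\
S_0\subseteq\Pre(T_1),\qquad T_0\subseteq\Post(S_2),\label{e2}\\
S_2\cup T_2\subseteq\Post(S_2)\cap\Pre(T).\label{e3}
\end{gather}
These conditions clearly imply the relation. In the other direction, successors of elements outside $V_2$ lie in $V_1$, and predecessors of elements outside $V_1$ lie in $V_2$. This gives $S_0\cup S_1\subseteq\Pre(T_1)$ and $T_0\cup T_2\subseteq\Post(S_2)$. Reflexivity gives $S_i\subseteq\Post(S_i)$ and $T_i\subseteq\Pre(T_i)$ for $i=1,2$. The remaining inclusions are part of the relation itself.

Starting from $(S_0,S_1,S_2)$, compose the following six moves, where $U_i\subseteq V_i$.
\[
\begin{array}{lll}
\text{to }(S_0,U_1,S_2) & \text{if } S_1\subseteq U_1\subseteq\Post(S) & \text{(interval relation)}\\
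\text{to }(S_0,T_1,S_2) & \text{if } T_1\subseteq U_1\subseteq\Pre(T_1) & \text{(converse of an interval relation)}\\
\text{to }(\emptyset,T_1,S_2) & \text{if } S_0\subseteq\Pre(T_1) & \text{(partial function)}\\
\text{to }(T_0,T_1,S_2) & \text{if } T_0\subseteq\Post(S_2) & \text{(converse of a partial function)}\\
\text{to }(T_0,T_1,U_2) & \text{if } S_2\subseteq U_2\subseteq\Post(S_2) & \text{(interval relation)}\\
\text{to }(T_0,T_1,T_2) & \text{if } T_2\subseteq U_2\subseteq\Pre(T) & \text{(converse of an interval relation)}
\end{array}
\]
A suitable $U_1$ exists exactly when (\ref{e1}) holds, a suitable $U_2$ exists exactly when (\ref{e3}) holds, and the two middle moves check (\ref{e2}). So the composition is the required relation.
\end{proof}

\begin{proof}[ of Theorem~\ref{th:main}]
A formula with $v$ variables can be evaluated in a scheme in time $K^v(K\ell)^{O(1)}$, by tabulating its subformulae. So in time $O^*(2^K)$ we can list the nodes, the initial nodes and the goals, and record the truth values of both sides of all step clauses at all tokens. On an explicitly given token graph, the condition of Lemma~\ref{lem:scc} is tested by computing the components in linear time~\cite{Tar72}, discarding the edges between them, and searching backwards along arcs from each goal. Listing all edges of $B$ or $B^=$ therefore proves (d).

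\smallskip
\emph{Parts (a) and (b).} As left-hand sides are plain, whether $\gamma'$ may follow $\gamma$ depends on the earlier scheme only through its control $\kappa=(\theta,\rho)$, and makes sense for every $\gamma\in\cK$. We build a graph $H$ from the nodes of $B$ and an acyclic graph of auxiliary nodes.

For (a), take an auxiliary node $[\kappa,Y]$ for each control $\kappa$ and each $Y\subseteq\cK$. The edges of $H$ lead
\begin{itemize}
\item from each node $(S,\theta,\rho)$ of $B$ to $[\kappa,S]$, where $\kappa=(\theta,\rho)$;
\item from $[\kappa,Y]$ to $[\kappa,Y\cup\{\gamma\}]$, for each $\gamma\notin Y$; and
\item from $[\kappa,Y]$ to a node $\cC'=(S',\theta',\rho')$ of $B$, if $Y$ is exactly the set of colours that may be followed by some colour in $S'$, and $\rho'(a)$ may follow $\rho(a)$ for each constant $a$.
\end{itemize}
There is at most one edge of the last kind for each pair $\kappa,\cC'$. So $H$ is built in time $O^*(2^K)$.

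For (b), `may follow' is a relation $E$ on $\cK$ that depends only on the two controls $\kappa,\kappa'$. For each pair of controls with $(\rho(a),\rho'(a))\in E$ for all $a$, take a copy of the network of Lemma~\ref{lem:net}. Join each node of $B$ with control $\kappa$ to the input for its set of colours. Join each output to the node of $B$, if there is one, with that set of colours and control $\kappa'$. This takes time $O^*(6^{K/2})$.

Let $G$ be $B$ in case (a) and $B^=$ in case (b). By construction, $(\cC,\cC')$ is an edge of $G$ exactly when $H$ has a non-empty path from $\cC$ to $\cC'$ whose inner nodes are all auxiliary. Hence $G$ and $H$ agree on reachability between schemes. The components of $G$ are the non-empty restrictions of those of $H$ to schemes, and a component of $G$ contains an edge exactly when the corresponding component of $H$ has more than one node. This decides condition (i) of Lemma~\ref{lem:scc} for all components in linear time.

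For condition (ii), discard the edges of $H$ between different components. The paths that remain represent exactly the edges of $G$ inside components. Give each auxiliary node a copy of every colour and every constant. Along an edge into an auxiliary node, link each token to its own copy. Along an edge from an auxiliary node into $\cC'$, link constants to themselves and colours by `may follow'. This is well defined because the auxiliary node determines $\kappa$. One token of $G$ now reaches another along links exactly when a thread within a component joins them. So one backward search for each goal decides (ii) for all components. The number of links exceeds the size of $H$ by a factor polynomial in $K+c$. With Lemma~\ref{lem:models}, this proves (a) and (b).

\smallskip
\emph{Part (c).} Let the step part consist of equivalences $\alpha_j\equiv\nxt\beta_j$. Let $f_\cC(\gamma)$ and $g_\cC(\gamma)$ be the vectors of truth values in $\cC$ of the $\alpha_j(\gamma)$ and of the $\beta_j(\gamma)$. Then $\gamma'$ may follow $\gamma$ exactly when $f_\cC(\gamma)=g_{\cC'}(\gamma')$. So $(\cC,\cC')$ is an edge of $B^=$ exactly when
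\[
\bigl(f_\cC(S),\ f_\cC\circ\rho\bigr)=\bigl(g_{\cC'}(S'),\ g_{\cC'}\circ\rho'\bigr).
\]
For every node of $B$, compute both pairs. Make each pair that occurs a new node, identifying equal pairs by sorting. The tokens of a new node are the vectors in its first component and the constants, and they belong to no goal. Give each node $\cC$ of $B$ one edge to its $f$-pair, with arcs $\gamma\to f_\cC(\gamma)$, and one edge from its $g$-pair, with arcs $g_\cC(\gamma)\to\gamma$. Both edges carry the identity on constants.

Call this two-sided token graph $B^{\mathrm d}$. It is built in time $O^*(2^K)$. Its infinite paths from initial nodes, and the threads over them, are those of $B^=$ with every step cut in two. Each token of a new node is the only successor of some token of the preceding scheme. Hence good paths and finite covers in $B^{\mathrm d}$ correspond to those in $B^=$. Applying Lemma~\ref{lem:scc} to $B^{\mathrm d}$ proves (c).
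\end{proof}

\subsection{Optimality}

SETH~\cite{IP01} asserts that for every $\eta>0$ there is a clause width for which CNF satisfiability with $h$ variables cannot be decided in time $O((2-\eta)^h)$.

Call a family of signatures \emph{dense} if, for some $\delta>0$ and all large $h$, a member with $\delta h\le K\le h$ can be computed in time polynomial in $h$. Examples are the signatures with a single XOR set and nothing else, those consisting of XOR sets of one fixed size, and those with no XOR sets.

\begin{theorem}\label{th:seth}
Assume SETH. Fix a dense family of signatures, $0<\varepsilon<1$, and any of the expanding, constant and finite domain semantics. Consider problems over this family with one variable and no constants or propositions.
\begin{enumerate}
\item[(a)] Satisfiability cannot be decided in time $(2-\varepsilon)^K(K\ell)^{O(1)}$, even if $\uP$, $\sP$ and $\eP$ are empty.
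\item[(b)] With unrestricted step clauses, it cannot be decided in time $(4-\varepsilon)^K(K\ell)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
List the colours as $\gamma_0,\dots,\gamma_{K-1}$, and put $y_i=\exists x\,\gamma_i(x)$ for $0\le i\le K-2$. Every truth assignment to these sentences is realised on a domain of size $K$, with spare elements receiving the colour $\gamma_{K-1}$. Let a CNF formula with $h$ variables be given.

(a) Choose a signature with $\delta h\le K\le h$. Try all values of all but $K-2$ variables. In each residual formula substitute $y_1,\dots,y_{K-2}$ for the remaining variables, and take the result as $\iP$. This problem is satisfiable exactly when the residual formula is. Up to polynomial factors, the total time would be $2^{h-K}(2-\varepsilon)^K\le 2^h(1-\varepsilon/2)^{\delta h}$, whatever the clause width. This contradicts SETH.

(b) Choose a signature with $\delta\lfloor h/2\rfloor\le K\le h/2$. Try all values of the variables outside two disjoint blocks of size $K-2$. Write each residual clause as $\psi\lor\psi'$, with $\psi$ over the first block and $\psi'$ over the second, and substitute $y_1,\dots,y_{K-2}$ for the variables of each block. Take $\iP=\{y_0\}$ and the step clauses $y_0\land\lnot\psi\imp\nxt\psi'$. Moments $0$ and $1$ of any model give an assignment satisfying the residual formula. Conversely, such an assignment gives a finite model in which $y_0$ holds only at moment $0$. Up to polynomial factors, the total time would be $2^h(1-\varepsilon/4)^K$, again contradicting SETH.
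\end{proof}

Part (a) uses no temporal operators. Thus, for the normal form of~\cite{DFKL07} over expanding domains and under SETH, temporal satisfiability has the same optimal base as classical monadic satisfiability.

\section{Infinite-State Systems}

A parameterised system is an infinite family of finite systems, one for each number of processes. We therefore turn to finite models.

\subsection{Finite Domains}

\begin{theorem}\label{th:finite}
Let $\TP$ be a problem with $K$ colours and $m\ge1$ eventualities.
\begin{enumerate}
\item[(a)] Whether $\TP$ has a finite model can be decided deterministically in time $O^*(4^K)$, and in time $O^*(2^K)$ if $\TP$ is definitional.
\item[(b)] If $\TP$ has a finite model, it has one with $O\bigl(m(K+c)^6\,2^pK^c\,2^K\bigr)$ elements.
\end{enumerate}
\end{theorem}

By Theorem~\ref{th:seth}, both bases in (a) are optimal under SETH for the classes of problems stated.

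A finite model must reuse its elements. The direct way to check this is to search for a loop while recording which colour at its start can become which colour at its end, and there are $2^{K^2}$ such records. We show that it is enough for each arc to lie on \emph{some} closed thread, even if different arcs need different loops. Throughout, $G$ is a two-sided token graph with $M$ nodes, $m$ goals and at most $k$ tokens at each node.

\begin{definition}
A \emph{core} of $G$ is a strongly connected subgraph, with at least one edge and reachable from an initial node, together with a subset of its arcs, such that
\begin{enumerate}
\item[(i)] over each edge $(u,u')$ of the subgraph, a retained arc leaves every token of $F_u$ and a retained arc enters every token of $F_{u'}$; and
\item[(ii)] every retained arc lies on a closed thread of retained arcs.
\end{enumerate}
The core is \emph{fair} if each of its tokens reaches each goal along retained arcs.
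\end{definition}

Inside a core we use only retained arcs. By (ii), reachability between its tokens is symmetric. If a thread over a path leads from $s$ to $s'$, we call $s'$ a \emph{descendant} of $s$, and $s$ an \emph{ancestor} of $s'$, over that path. For tokens $s,t$ of the same node, write $s\sim t$ if they have a common descendant over one and the same path. Write $s\sim^-t$ if they have a common ancestor over one and the same path.

The next lemma adapts to cores the structure theorem of Protasov and Voynov~\cite{PV12} on non-negative matrices without zero rows or columns. Combinatorial proofs of that theorem appear in~\cite{AA13,BJO15}.

\begin{lemma}\label{lem:classes}
In a core, $\sim$ and $\sim^-$ coincide and form an equivalence relation on the tokens of each node. If $s'$ and $t'$ are descendants of $s$ and $t$ over the same path, then $s\sim t$ if, and only if, $s'\sim t'$. Hence every path induces a bijection between the classes at its two ends.
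\end{lemma}
\begin{proof}
By definition, $s'\sim t'$ implies $s\sim t$, and $s\sim^-t$ implies $s'\sim^-t'$. Call a token \emph{confluent} if any two of its descendants over the same path are related by $\sim$. Descendants of a confluent token are confluent.

Among all nodes $u$ and all sets $T\subseteq F_u$ of tokens pairwise unrelated by $\sim$, choose $T$ as large as possible. Suppose that some $t\in T$ has two unrelated descendants over a path. Add to them one descendant, over the same path, of each other member of $T$. This gives $|T|+1$ pairwise unrelated tokens, which is impossible. So all members of $T$ are confluent.

By maximality, every $s\in F_u$ has a common descendant with some $t\in T$. Reachability is symmetric, so $s$ is a descendant of $t$ and is confluent. Every token of the core has an ancestor in $F_u$, by (i) and strong connectivity. Thus all tokens are confluent, which says that $s\sim^-t$ implies $s\sim t$.

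Strong connectivity, (i) and (ii) survive the reversal of all edges and arcs. The same argument therefore shows that $s\sim t$ implies $s\sim^-t$. So the two relations coincide, and they are preserved in both directions along paths.

The relation $\sim$ is reflexive and symmetric. Let $r\sim s\sim t$. Take a path over which $r$ and $s$ have a common descendant $z$, and let $t'$ be a descendant of $t$ over it. Then $s\sim t$ gives $z\sim t'$, which gives $r\sim t$. Finally, the map on classes induced by a path is well defined and injective by preservation, and it is total and surjective by (i).
\end{proof}

\begin{lemma}\label{lem:cover}
Some path of $G$ has a finite cover if, and only if, $G$ has a fair core. In that case some path has a cover by $O(mk^6M)$ threads.
\end{lemma}
\begin{proof}
Given a finite cover, choose a position after which each of its threads uses only arcs that it uses infinitely often. Retain the edges and arcs used after this position. Every retained edge occurs infinitely often on the path, so these edges form a strongly connected subgraph. Condition (i) holds because the threads visit all tokens at all positions. Condition (ii) holds because each retained arc is used twice by one thread after the chosen position. The core is fair because the threads are.

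Now let a fair core be given, and fix one of its nodes $u$. We construct a cover in three steps.

\smallskip
\emph{A loop for one class.} Let $Z$ be a class at $u$. We claim that there is a non-empty closed path $\pi_Z$ at $u$, of length $O(mk^3M)$, over which every $s\in Z$ is joined to every $t\in Z$ by a thread meeting all goals.

Two equivalent tokens have a common descendant over a path of length at most $k^2M$, since there are at most that many pairs of tokens sharing a node. Merge the members of $Z$ two at a time, prolonging the others arbitrarily. By Lemma~\ref{lem:classes} they remain equivalent. This gives a path from $u$, of length at most $k^3M$, over which all of $Z$ reaches one token $y$. In the same way, using $\sim^-$, we find a token $z$ and a path to $u$, of length at most $k^3M$, over which $z$ reaches all of $Z$.

Reachability is symmetric, so $y$ reaches $z$. As the core is fair, a thread from $y$ to $z$ can be routed through all the goals. It has length $O(mkM)$, and we make it non-empty by adding a closed thread if necessary. Let $\pi_Z$ be the path to $y$, followed by the path under this thread, followed by the path from $z$. This proves the claim.

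\smallskip
\emph{A loop for all classes.} Let $Z_1,\dots,Z_r$ be the classes at $u$. Put
\[
\pi=\pi_{Z'_1}\pi_{Z'_2}\cdots\pi_{Z'_r},
\]
where $Z'_j$ is the image of $Z_j$ under the first $j-1$ factors. Then $\pi$ has length $O(mk^4M)$. Let $\mu$ be the permutation of the classes induced by $\pi$. We have:
\begin{quote}
($*$) for every class $Z$, every $s\in Z$ and every $t\in\mu(Z)$, some thread over $\pi$ leads from $s$ to $t$ and meets all goals.
\end{quote}
Indeed, if $Z=Z_j$, prolong $s$ forwards to the start of the $j$-th factor and $t$ backwards to its end. That factor maps $Z'_j$ to itself, so both threads arrive in $Z'_j$, and the claim joins them.

\smallskip
\emph{The cover.} Choose a set $\Theta$ of at most $k(|\pi|+1)$ threads over $\pi$ that visit all tokens at all positions of $\pi$. Number the turns of the infinite path $\pi\pi\pi\cdots$ by $i=0,1,2,\dots$. For each class $Z$, each $\tau\in\Theta$ and each $b\in\{0,1\}$, define a thread that begins turn $i$ in the class $\mu^i(Z)$, as follows.
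\begin{itemize}
\item In a turn $i\equiv b\pmod 2$, it follows $\tau$ if $\tau$ starts in $\mu^i(Z)$. Otherwise it follows any thread over $\pi$ that starts in this class.
\item In each other turn, it uses ($*$) to connect the neighbouring pieces and meet all goals. If turn $0$ is of this kind, it starts anywhere in $Z$.
\end{itemize}
These threads are fair, and there are at most $2k|\Theta|=O(mk^6M)$ of them. Since $\mu^i$ is a permutation, every $\tau\in\Theta$ is followed by one of them in every turn. So they visit all tokens at all positions.

Finally, prefix a shortest path of $G$ from an initial node to $u$, and prolong the threads backwards along it. For each of the at most $kM$ tokens on this prefix, add a thread over the prefix through that token. Continue it by one of the infinite threads above that starts where it ends. The result is a cover of the stated size.
\end{proof}

\begin{lemma}\label{lem:prune}
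Whether $G$ has a fair core can be decided by $O(k+m)$ passes, each linear in the size of $G$, counting tokens and arcs.
\end{lemma}
\begin{proof}
Delete the nodes not reachable from an initial node. Then repeat the following round until it deletes nothing.
\begin{enumerate}
\item Delete every arc that lies on no closed thread.
\item Delete every edge, with its arcs, that now violates condition (i) for cores.
\item Delete every edge, with its arcs, that lies on no cycle, and every node left without edges.
\end{enumerate}
A round needs two computations of strongly connected components. It leaves a disjoint union of strongly connected two-sided graphs, which we call \emph{parts}. No round deletes anything from a core, and at the end every part is a core. If a final part contains a fair core, then it is itself fair, since each of its tokens can be prolonged to a node of that core. So it remains to test the final parts for fairness, by one backward search for each goal.

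To bound the number of rounds, let $\Pi_j$ be the partition of the surviving tokens by mutual reachability at the start of round $j$. Then $\Pi_{j+1}$ refines $\Pi_j$. Let $C$ be a part left by round $j$, and suppose that $\Pi_j$ and $\Pi_{j+1}$ agree on $F_u$ for \emph{some} node $u$ of $C$. Any arc of $C$ extends to a thread in $C$ from some $s\in F_u$ to some $t\in F_u$. The arcs of this thread survived round $j$, so $s$ and $t$ lie in one block of $\Pi_j$, and hence in one block of $\Pi_{j+1}$. Thus $t$ still reaches $s$, and the arc lies on a closed thread. So $C$ is a core and never changes again.

Consequently, if round $j+1$ deletes something from the part containing $u$, then $\Pi_1,\dots,\Pi_{j+1}$ induce strictly finer and finer partitions of $F_u$. This forces $j+1\le k$, so there are at most $k+1$ rounds.
\end{proof}

\begin{proof}[ of Theorem~\ref{th:finite}]
By Lemmas~\ref{lem:models} and~\ref{lem:cover}, $\TP$ has a finite model exactly when $B^=$ has a fair core. The graph $B^=$ can be built in time $O^*(4^K)$, and has $M\le2^pK^c2^K$ and $k\le K+c$. If $\TP$ is definitional, we may use instead the graph $B^{\mathrm d}$ from the proof of Theorem~\ref{th:main}(c). It is built in time $O^*(2^K)$ and obeys the same bound on $k$. Lemma~\ref{lem:prune} now gives (a). Part (b) follows from the bound of Lemma~\ref{lem:cover} for $B^=$, together with Lemma~\ref{lem:models}.
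\end{proof}

\subsection{Large Systems Are Sometimes Needed}

The factor $2^K$ in Theorem~\ref{th:finite}(b) is necessary, whatever the shape of the signature. No complexity assumption is involved.

\begin{theorem}\label{th:large}
For every signature with $K\ge5$ colours there is a plain definitional problem of length $K^{O(1)}$, with one variable and no constants or propositions, whose smallest finite model has exactly $2^{K-4}$ elements.
\end{theorem}
\begin{proof}
Put $d=K-3$ and name the colours $\mathit{new},b_d,\dots,b_0,\mathit{old}$. The step part is
\[
b_i(x)\equiv\nxt b_{i-1}(x)\quad(1\le i\le d),\qquad
\bigl(b_0(x)\lor\mathit{old}(x)\bigr)\equiv\nxt\mathit{old}(x).
\]
So an element may wait in $\mathit{new}$, but once it leaves it runs through $b_d,\dots,b_0$ and then remains $\mathit{old}$. Put $y_i=\exists x\,b_i(x)$. Over a constant domain, the next value of $y_{i-1}$ is the present value of $y_i$.

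We use a linear shift register of maximal period~\cite{Gol67}. That is, we take $J\subseteq\{0,\dots,d-1\}$ such that the map
\[
w_0w_1\cdots w_{d-1}\ \mapsto\ w_1\cdots w_{d-1}w_d,\qquad w_d=\sum_{i\in J}w_i\bmod 2,
\]
permutes the $2^d-1$ non-zero words in a single cycle. On this cycle the word before $0^{d-1}1$ is $10^{d-1}$, since it is non-zero and ends in $d-1$ zeros. Let $\iP$ say that $y_0\cdots y_{d-1}$ is $0^{d-1}1$. Let $\uP$ say that $y_d$ holds exactly when $y_1\lor\dots\lor y_{d-1}$ holds and an odd number of the $y_i$ with $i\in J$ hold. Parity can be written with $\equiv$ and $\lnot$ using each $y_i$ once, so the problem has polynomial length.

In a model with constant domain, the word $y_0\cdots y_{d-1}$ runs once through all non-zero words, ending with $10^{d-1}$, and is zero from then on. Hence $y_0$ holds at exactly $2^{d-1}$ moments. No element has colour $b_0$ twice, so there are at least $2^{d-1}=2^{K-4}$ elements.

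Conversely, take one element for each of these moments $j$. At moment $i$, give it colour $b_{j-i}$ if $0\le j-i\le d$, colour $\mathit{new}$ if $j-i>d$, and colour $\mathit{old}$ if $i>j$. This respects the step part and produces the sequence of words just described, so it is a model.
\end{proof}

\subsection{Verification}

For sentences that are not in normal form, we combine Proposition~\ref{prop:nf} with Theorem~\ref{th:main}(a),(c) and Theorem~\ref{th:finite}.

\begin{corollary}
Let $\phi$ be a monodic monadic sentence with $K$ colours and $N_t$ temporal subformulae that have a free variable, and put $K'=2^{N_t}K$. Satisfiability of $\phi$ over each of expanding, constant and finite domains can be decided in time $O^*(2^{K'})$. If $\phi$ has a finite model, it has one with $O^*(2^{K'})$ elements. Here $O^*$ refers to the parameters of the problem in Proposition~\ref{prop:nf}.
\end{corollary}

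The asynchronous broadcast protocols of~\cite[Section~3]{DFKL07} need much less renaming. A protocol $\mathcal P$ with states $Q$, actions $\Sigma$ and messages $\Sigma_M$ is translated there into a sentence $T_{\mathcal P}$. This has XOR sets of sizes $|Q|$ and $|\Sigma|+1$, and one further unary predicate for each message. Since our step clauses may contain quantifiers, all axioms of $T_{\mathcal P}$ fit our normal form without new predicates, except the delivery guarantees
\[
\Box\bigl(\exists y\,A_\sigma(y)\imp\forall x\,\lozenge A_{\bar\sigma}(x)\bigr).
\]
As in~\cite{DFK06}, each of these is replaced by means of a new predicate $W_\sigma$, meaning that a delivery is outstanding. We use the step clause
\[
\bigl(W_\sigma(x)\lor\exists y\,A_\sigma(y)\bigr)\land\lnot A_{\bar\sigma}(x)\imp\nxt W_\sigma(x)
\]
and the eventuality $\lozenge\lnot W_\sigma(x)$. The resulting problem has $K=|Q|(|\Sigma|+1)4^{|\Sigma_M|}$ colours.

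Let $\chi$ be a correctness condition over the same predicates, all of whose temporal subformulae are closed. Examples are $\Box\psi$, $\lozenge\psi$ and $\Box\lozenge\psi$ for a first-order sentence $\psi$. Translating $\lnot\chi$ as in Proposition~\ref{prop:nf} adds only propositions. By Theorem~\ref{th:finite}, we can decide in time $O^*(4^K)$ whether $T_{\mathcal P}$ implies $\chi$ for every finite number of processes. If it does not, there is a counterexample with $O^*(2^K)$ processes.

\section{Concluding Remarks}

For the normal form of~\cite{DFKL07} over expanding domains, we have replaced the bound $2^{O(K)}$ by $O^*(2^K)$. Under SETH this base is optimal on every dense family of signatures. We have also carried a bound with exponent linear in $K$ over to finite domains, and shown that $2^K$ is, up to the factors hidden in $O^*$, the worst-case size of a smallest finite model.

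\subsection{Related Work}

The closest work is~\cite{DFKL07} and its conference version~\cite{DFKL08}, from which we take the logic and the parameter $K$. Colour schemes and behaviour graphs come from Degtyarev, Fisher and Konev~\cite{DFK06}, and quasimodels from Hodkinson, Wolter and Zakharyaschev~\cite{HWZ00}. Lemma~\ref{lem:scc} is a first-order counterpart of the self-fulfilling components of Lichtenstein and Pnueli~\cite{LP85}. Traversing the subset lattice one element at a time, as in Theorem~\ref{th:main}(a), is a standard device of exact exponential algorithms. The relation in Lemma~\ref{lem:net} is known as the Egli--Milner lifting of $E$.

Decidability over finite domains is due to~\cite{HWZ00}. Our figure $2^{O(K^2)}$ for that method is the cost of recording a relation between colours along a loop. Lemma~\ref{lem:classes} and the merging of tokens two at a time follow the theory of primitive matrix sets~\cite{PV12,AA13,BJO15}. Here products are constrained by a graph, irreducibility is not assumed, and threads must be fair. Alternating component computations with edge deletions, as in Lemma~\ref{lem:prune}, is familiar from Kosaraju and Sullivan~\cite{KS88}.

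Bounded models have also been studied for finite \emph{time}~\cite{AMO22}, whereas time is infinite here. For other process models, Chini, Meyer and Saivasan~\cite{CMS19} give fine-grained bounds for liveness, and Au{\ss}erlechner, Jacobs and Khalimov~\cite{AJK15} give tight bounds on the number of processes needed under fairness.

\subsection{Future Work}

Two bases remain undetermined for plain problems that are not definitional. Under SETH, the optimal base lies between $2$ and $\sqrt6$ over constant domains, and between $2$ and $4$ over finite domains. A construction of the network of Lemma~\ref{lem:net} in time $2^{K+o(K)}$ would close the first gap. Our procedures also use exponential space and have not been implemented. It would be useful to know whether the test for a fair core can be carried out symbolically, inside a temporal resolution prover.

\end{document}
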